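# A short proof of the equivalence of Henig and Geoffrion proper minimality in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Huerga, Miglierina, Molho and Novo proved that two Henig-type notions of proper minimality coincide with their Geoffrion-type counterparts. Their setting is a collection of nonempty subsets of $\mathbb R^p$, compared by the lower set less relation of a pointed polyhedral cone. We give one short, self-contained proof of both equivalences. Geoffrion's condition is written as a single inequality between the largest gain and the largest loss. One implication then holds because a continuous function is bounded on a compact set, and the other because a mean does not exceed a maximum. The argument also gives the known nonlinear scalarization of strict proper minimality. It extends to every closed convex pointed cone in $\mathbb R^p$, provided that trade-offs are measured by a compact family of linear functionals defining the cone.

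**Keywords** Set optimization · Henig proper minimality · Geoffrion proper minimality · Dilating cone

## 1 Introduction

There are two classical ways of selecting well-behaved minimal points in multiobjective optimization. Geoffrion [2] asks that every gain in one objective be at most a fixed multiple of a loss in another. Henig [4] asks that minimality persist when the ordering cone is enlarged. For the Pareto order the two requirements agree, since each is equivalent to Benson's notion of proper minimality (see [1, 4]).

In set optimization the objects being compared are sets (see [8]). Henig-type notions for this setting were studied in [5]. Huerga, Miglierina, Molho and Novo [6] then introduced two Geoffrion-type notions for polyhedral ordering cones, and their main result [6, Theorems 3 and 6] identifies each of them with a Henig-type notion. Their proof first reduces arbitrary dilating cones to a special polyhedral family, by a lemma of Kaliszewski [7, Lemma 3.7]. One direction is then obtained by sorting components according to sign and estimating each group. The other uses a sequence of cones, their bases, and two extractions of subsequences. We know of no other proof for sets.

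The work closest to ours in method is that of Weidner [9, Sect. 4], who treats points under the Pareto order. She describes the vectors violating a trade-off bound as a union of cones, one for each objective, and compares this union with dilating cones in both directions [9, Propositions 6 and 7, Lemma 6(e)]. One comparison perturbs the coordinate vectors that generate the orthant. The other bounds a sum of components by means of the largest one.

Our aim is to simplify the proof of the main result of [6]. We keep the two-way comparison and the last estimate from [9], and the convex cones we construct are, apart from their boundaries, those of [7]. The simplification comes from expressing the ordering cone, the trade-off bound and the dilating cone through one sublinear function. A standard compactness argument then handles an arbitrary dilating cone directly, with no generators and no approximation lemma. The properties of the cone needed for the converse can be read off its definition. Both equivalences are proved at once, and their proof uses no result from the works cited.

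Section 2 fixes the notation. Section 3 recalls the Henig-type notions and isolates the condition they share. Section 4 does the same for the Geoffrion-type notions, proves the equivalence, and extends it to nonpolyhedral cones. Section 5 deduces the scalarization theorem of [6], and Sect. 6 contains the conclusions.

## 2 Preliminaries

We write $x(y)$ for the scalar product of $x,y\in\mathbb R^p$ and $\|\cdot\|$ for the Euclidean norm. A cone is a nonempty set closed under multiplication by nonnegative scalars. A cone $C$ is pointed if $C\cap(-C)=\{0\}$. Except in Theorem 2, the ordering cone is
$$K=\{y\in\mathbb R^p: p_i(y)\ge 0,\ i=1,\dots,m\},$$
where $p_1,\dots,p_m$ are the rows of a matrix $P$ of rank $p$. A *dilating cone* is a pointed convex cone $C$ with $K\setminus\{0\}\subseteq\operatorname{int}C$. Every dilating cone contains $K$.

We use the two functions
$$\varphi(y):=\max\{0,p_1(y),\dots,p_m(y)\},\qquad \mu(y):=\frac1m\sum_{i=1}^m p_i(y).$$
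When $a$ is replaced by $b$ in a minimization problem, $\varphi(a-b)$ is the largest gain and $\varphi(b-a)$ is the largest loss. The function $\varphi$ is nonnegative, continuous and sublinear, and $\mu$ is linear. Moreover,
$$\varphi(-y)=0\iff y\in K,\qquad \mu\le\varphi,\qquad \mu>0\ \text{ on }K\setminus\{0\}. \tag{1}$$
The last property holds because, for $y\in K\setminus\{0\}$, the vector $Py$ is nonnegative and, by the rank assumption, nonzero.

Throughout, $\mathcal A$ is an arbitrary collection of nonempty subsets of $\mathbb R^p$ and $\hat A\in\mathcal A$. The lower set less relation $B\preceq^l_K A$ means $A\subseteq B+K$. We write $A\sim^l_K B$ if both $B\preceq^l_K A$ and $A\preceq^l_K B$.

**Definition 1** The set $\hat A$ is *minimal* in $\mathcal A$ if every $B\in\mathcal A$ with $\hat A\subseteq B+K$ satisfies $B\sim^l_K\hat A$. It is *strictly minimal* if every such $B$ equals $\hat A$.

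Finally, we put
$$\mathcal D:=\{B\in\mathcal A:\hat A\nsubseteq B+K\}.$$

## 3 Henig proper minimality in set optimization

The following notions are those of [6, Definition 2(ii), (iii)].

**Definition 2** The set $\hat A$ is *H2-P minimal* (respectively, *H-PS minimal*) in $\mathcal A$ if, for some dilating cone $C$, every $B\in\mathcal A$ with $\hat A\subseteq B+C$ satisfies $B\sim^l_K\hat A$ (respectively, $B=\hat A$).

Both notions add the same condition to Definition 1:

> **(H)** There is a dilating cone $C$ such that, for every $B\in\mathcal D$, some $a\in\hat A\setminus(B+K)$ satisfies
> $$a-b\notin C\quad\text{for all }b\in B.$$

**Proposition 1** *The set $\hat A$ is H2-P minimal (respectively, H-PS minimal) if and only if it is minimal (respectively, strictly minimal) and* (H) *holds.*

*Proof* Let $\approx$ stand for $\sim^l_K$ (respectively, for equality), and let $C$ be a dilating cone. We always have
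$$B\approx\hat A\ \Longrightarrow\ \hat A\subseteq B+K\ \Longrightarrow\ \hat A\subseteq B+C.$$
So Definition 2 asks that both arrows be reversible for all $B\in\mathcal A$. Reversing the first is Definition 1. Reversing the second means that, for each $B\in\mathcal D$, some $a\in\hat A$ lies outside $B+C$, and hence also outside $B+K$. This is (H). □

## 4 Geoffrion proper minimality in set optimization

We recall [6, Definitions 3 and 4], writing out the sign conditions that are encoded there by the sets $\Delta_k^\pm$.

**Definition 3** The set $\hat A$ is *G-P minimal* (respectively, *G-PS minimal*) in $\mathcal A$ if it is minimal (respectively, strictly minimal) and there is $M>0$ with the following property. For every $B\in\mathcal D$ there is $a\in\hat A\setminus(B+K)$ such that, for all $b\in B$,
$$\text{whenever }p_i(a-b)>0,\text{ some }j\text{ satisfies }\ p_j(b-a)>0\ \text{ and }\ \frac{p_i(a-b)}{p_j(b-a)}\le M. \tag{2}$$

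Condition (2) is equivalent to the inequality $\varphi(a-b)\le M\varphi(b-a)$. Indeed, both hold if $\varphi(a-b)=0$, so let $\varphi(a-b)>0$. Applying (2) to an index $i$ that attains $\varphi(a-b)$ gives the inequality. Conversely, the inequality forces $\varphi(b-a)>0$, and an index $j$ that attains $\varphi(b-a)$ serves for every $i$. Hence Definition 3 adds the following condition to Definition 1:

> **(G)** There is $M>0$ such that, for every $B\in\mathcal D$, some $a\in\hat A\setminus(B+K)$ satisfies
> $$\varphi(a-b)\le M\varphi(b-a)\quad\text{for all }b\in B.$$

Conditions (H) and (G) differ only in what they require of the vector $a-b$. The next two propositions compare these requirements.

**Proposition 2** *For every dilating cone $C$ there is $M>0$ such that $\varphi(y)\le M\varphi(-y)$ for all $y\notin C$.*

*Proof* The set $S:=\{y:\|y\|=1\}\setminus\operatorname{int}C$ is compact and does not meet $K$. By (1), the ratio $\varphi(y)/\varphi(-y)$ is defined and continuous on $S$, so it is bounded above there by some $M>0$. If $y\notin C$, then $y\ne0$ and $y/\|y\|\in S$. The claim follows by positive homogeneity. □

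**Proposition 3** *For every $M>0$, the set*
$$C_M:=\{0\}\cup U_M,\qquad\text{where}\quad U_M:=\{y\in\mathbb R^p:\mu(y)>M\varphi(-y)\},$$
*is a dilating cone, and it contains no $y\neq0$ with $\varphi(y)\le M\varphi(-y)$.*

*Proof* Since $\mu$ is linear and $\varphi$ is sublinear, $U_M$ is closed under sums and positive multiples, so $C_M$ is a convex cone. It is pointed because $\mu>0$ on $U_M$. The set $U_M$ is open, and it contains $K\setminus\{0\}$ by (1). Finally, $\varphi(y)\ge\mu(y)>M\varphi(-y)$ for every $y\in U_M$. □

We can now prove [6, Theorems 3 and 6].

**Theorem 1** *Let $K=\{y\in\mathbb R^p:Py\in\mathbb R^m_+\}$ with $P$ of rank $p$, let $\mathcal A$ be a collection of nonempty subsets of $\mathbb R^p$, and let $\hat A\in\mathcal A$.*

(i) *$\hat A$ is H-PS minimal in $\mathcal A$ if and only if it is G-PS minimal in $\mathcal A$.*

(ii) *$\hat A$ is H2-P minimal in $\mathcal A$ if and only if it is G-P minimal in $\mathcal A$.*

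*Proof* By Proposition 1 and the reformulation of Definition 3, it suffices to show that (H) and (G) are equivalent. In both directions we keep the point $a$ chosen for each $B\in\mathcal D$. If (H) holds with $C$, then (G) holds with the constant $M$ of Proposition 2. If (G) holds with $M$, then (H) holds with $C=C_M$ by Proposition 3, since $a\notin B+K$ ensures that $a-b\ne0$ for all $b\in B$. □

**Remark 1**

(a) Proposition 2 takes the place of both the approximation lemma [7, Lemma 3.7] and the estimates in the proof of [6, Theorem 1]. Proposition 3 takes the place of the sequential argument in the proof of [6, Theorem 2]. For the orthant, the corresponding steps in [9] are Proposition 7 and Lemma 6(e). The former starts from the coordinate vectors, which for $m>p$ need not belong to the range of $P$.

(b) The proofs of Propositions 1 and 2 use neither the convexity nor the pointedness of $C$, while the cone $C_M$ has both properties. Hence the notions in Definition 2 do not change if $C$ is allowed to be any cone with $K\setminus\{0\}\subseteq\operatorname{int}C$.

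The argument does not need the family of objectives to be finite. The idea of measuring trade-offs by infinitely many functionals from the dual cone goes back to Hartley [3] in vector optimization.

**Theorem 2** *Let $K\subseteq\mathbb R^p$ be a closed convex pointed cone, and let $T\subseteq\mathbb R^p$ be a nonempty compact set such that $K=\{y:t(y)\ge0\text{ for all }t\in T\}$. In Definition 3, let $p_i$ and $p_j$ range over $T$. Then statements* (i) *and* (ii) *of Theorem 1 hold.*

*Proof* Put $\varphi(y):=\max_{t\in T\cup\{0\}}t(y)$. As $T$ is compact, the maximum is attained, and $\varphi$ is nonnegative, continuous and sublinear. A vector orthogonal to $T$ lies in $K\cap(-K)=\{0\}$, so $T$ contains a basis $t_1,\dots,t_p$ of $\mathbb R^p$. With $\mu:=(t_1+\dots+t_p)/p$, all three properties in (1) hold. The preceding proofs used nothing else about $\varphi$ and $\mu$. □

Every closed convex pointed cone admits such a set $T$. By the bipolar theorem, one may take the intersection of its dual cone with the closed unit ball.

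## 5 Scalarization for strict proper minimality

We return to the polyhedral cone of Sect. 2. For $\rho>0$, put $p_i^\rho:=p_i+\rho\sum_{l=1}^m p_l$. These are the functionals that define Kaliszewski's dilating cones [7]. Since the cone in Proposition 3 is explicit, we also recover [6, Theorem 7].

**Theorem 3** *The set $\hat A$ is H-PS minimal in $\mathcal A$ if and only if there is $\rho>0$ such that, for each $B\in\mathcal A\setminus\{\hat A\}$, some $a\in\hat A\setminus B$ satisfies*
$$\inf_{b\in B}\ \max_{1\le i\le m}p_i^\rho(b-a)\ge0. \tag{3}$$

*Proof* Let $\rho,M>0$ be related by $m\rho M=1$, so that $p_i^\rho=p_i+\mu/M$. By definition, $y\in U_M$ if and only if $\mu(y)>0$ and $p_i^\rho(y)>0$ for all $i$. The first inequality follows from the others, because the mean of the $p_i^\rho$ is $(1+1/M)\mu$. Hence (3) says that $a\notin B+U_M$, and the condition in the statement says that, for some $M>0$,
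$$\hat A\nsubseteq B+C_M\quad\text{for all }B\in\mathcal A\setminus\{\hat A\}. \tag{4}$$

Since $C_M$ is a dilating cone, (4) implies that $\hat A$ is H-PS minimal. Conversely, let $\hat A$ be H-PS minimal. By Theorem 1 it is G-PS minimal, so $\mathcal D=\mathcal A\setminus\{\hat A\}$ and (G) holds with some $M$. The proof of Theorem 1 gives (H) with $C=C_M$, and (4) follows. □

## 6 Conclusions

The equivalences of [6] between Henig and Geoffrion proper minimality of sets reduce to two facts about a single vector of $\mathbb R^p$. Outside a dilating cone, the ratio of the largest gain to the largest loss is bounded. Conversely, the vectors whose mean gain exceeds $M$ times their largest loss form, together with the origin, a dilating cone. The same two facts yield the scalarization theorem of [6] and the extension to closed convex pointed cones described by a compact family of functionals. Proposition 2 relies on the compactness of the unit sphere, and we make no claim about infinite dimensional spaces.

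## References

1. Benson, H.P.: An improved definition of proper efficiency for vector maximization with respect to cones. J. Math. Anal. Appl. **71**, 232–241 (1979)
2. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
3. Hartley, R.: On cone-efficiency, cone-convexity and cone-compactness. SIAM J. Appl. Math. **34**, 211–222 (1978)
4. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**, 387–407 (1982)
5. Huerga, L., Jiménez, B., Novo, V.: New notions of proper efficiency in set optimization with the set criterion. J. Optim. Theory Appl. (2022). https://doi.org/10.1007/s10957-022-02088-x
6. Huerga, L., Miglierina, E., Molho, E., Novo, V.: On proper minimality in set optimization. Optim. Lett. **18**, 513–528 (2024). https://doi.org/10.1007/s11590-023-02005-9
7. Kaliszewski, I.: Quantitative Pareto Analysis by Cone Separation Technique. Kluwer Academic Publishers, Boston (1994)
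8. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. **47**, 1395–1400 (2001)
9. Weidner, P.: Proper efficiency and cone efficiency. Research report, arXiv:1705.11124 (2017)
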